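\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\I}{\mathbb I}
\newcommand{\VAT}{\textit{VAT}}

\begin{document}
\title{The Exact Error Exponent of\\ Virtual Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual adversarial training (\VAT) learns from unlabeled data by penalizing the largest change of the predicted class probabilities under a small perturbation. Kim, Choi and Kim (2019) proved that an idealized version of \VAT{} approaches the Bayes classifier with exponentially small failure probability. That version uses 0--1 losses, needs a cluster assumption, and is told where the Bayes margin is large. We prove an exponential bound for the empirical cross-entropy and Kullback--Leibler objective itself. It holds for every distribution on a separable metric space, with no oracle, no cluster assumption and no capacity constraint. For noisy labels and nonatomic inputs we determine the exponent exactly, and conditionally on the inputs no consistent method has a larger one. Under a cluster assumption we obtain exact recovery of the clusters from a dimension-free number of labels. The main tool is a nonlinear map of the probability simplex that never increases the \VAT{} penalty.
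\end{abstract}

\section{Introduction}

Large neural networks can fit almost any labeled sample, and labels are expensive. Semi-supervised methods respond to both problems by using unlabeled data as a regularizer. A widely used example is virtual adversarial training (\VAT, \cite{M16,M19}), which asks the predicted class probabilities to be stable around each unlabeled point.

Kim, Choi and Kim \cite{KCK} explained the success of \VAT{} through an idealized estimator. They showed that it agrees with the Bayes classifier outside a small set, except with probability exponentially small in the number of labels. However, the penalty of this estimator is an expectation over the region where the Bayes margin is large, and the learner does not know that region. The rest of the space must have very small probability. The passage from the 0--1 losses of the estimator to the losses of \VAT{} is heuristic, and the best exponent is not identified.

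Here we analyze the \VAT{} objective directly. Let $h(x)$ be the squared difference of the square roots of the two largest class probabilities at $x$. Our main result, Theorem~\ref{main}, concerns the integral of $h$ over the region where a minimizer disagrees with the Bayes classifier. With $n$ labels and enough unlabeled data, this integral exceeds $s$ with probability at most $(1-s)^n$, up to a constant factor and an arbitrarily small loss in the exponent. Nothing is assumed about the distribution, and the minimization runs over all continuous functions. Theorem~\ref{exact} shows that the resulting exponent is exact and optimal.

The difficulty is that a minimizer has no explicit form. It need not be unique, and it can treat labeled points differently from their neighbors. We construct a map that moves probability to a chosen class from its strongest competitors and contracts the Kullback--Leibler divergence. Comparing a minimizer with its image under this map gives an inequality whose Chernoff bound is tight.

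Section 2 reviews earlier work. Section 3 states the main results, and Section 4 treats clustered data, restricted function classes and the weight of the penalty. Section 5 concludes. All proofs are in the Appendix.

\section{Related works}

\subsection{\VAT{} approach}

Let $(\cX,d)$ be a separable metric space, let $K\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^K$. The labeled data $(X_i,Y_i)$, $i\le n$, are i.i.d.\ from a Borel law $P$ on $\cX\times\{1,\dots,K\}$. We write $\mu$ for the law of $X$ and $\eta_y(x)=P(Y=y\mid X=x)$. The unlabeled data $U_j$, $j\le m$, are an independent i.i.d.\ sample from a law $\nu$, and $\nu=\mu$ unless stated otherwise. The empirical measures are $P_n$ and $\nu_m$. For a continuous $q:\cX\to\Delta$ put
\[
V(q;u)=\sup_{x:\,d(u,x)<\epsilon}\KL\big(q(u)\,\|\,q(x)\big),\qquad R_m(q)=\frac1m\sum_{j=1}^mV(q;U_j).
\]
The \VAT{} objective with radius $\epsilon>0$ and weight $\lambda>0$ is
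\begin{equation}\label{J}
J(q)=-\frac1n\sum_{i=1}^n\log q_{Y_i}(X_i)+\lambda R_m(q).
\end{equation}
Implementations usually freeze the first argument of the divergence during a gradient step. We study the minimizers of \eqref{J}, and not that iteration.

\subsection{Cluster assumption approach}

Let $C(x;q)$ be the first maximizer of $y\mapsto q_y(x)$, and let $C^B=C(\cdot\,;\eta)$ be the Bayes classifier. Write $\eta_{(1)}\ge\eta_{(2)}$ for the two largest coordinates of $\eta$. For $a\in(0,1)$ put
\[
\cX(a)=\{\eta_{(1)}-\eta_{(2)}>a\},\qquad \delta(a)=1-\mu(\cX(a)),\qquad \err(q)=\mu\{C(\cdot\,;q)\ne C^B\}.
\]
The estimator $\hat f$ of \cite{KCK} is chosen from a class that contains a Bayes rule. It minimizes the training error among the functions that minimize a 0--1 invariance penalty under $\mu(\cdot\mid\cX(a))$. The penalty therefore has infinite weight. Proposition 1 of \cite{KCK} states that, for positive continuous class densities and small $\epsilon$,
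\begin{equation}\label{old}
\Pr\{\err(\hat f)>\delta(a)\}\le c_2e^{-c_1n}\qquad\text{if }\ \delta(a)<\delta^*.
\end{equation}
The proof takes $\delta^*=a\min_j\mu(S_j)$, where the $S_j$ are the clusters that make up $\cX(a)$.

The exponential value of labels was found by Castelli and Cover \cite{CC} for identifiable mixtures. Rigollet \cite{R} proved exponential bounds for majority votes within density clusters. Tan and Zang \cite{TZ} bound the excess risk within clusters by $e^{-cn/\log n}$, for a nearest neighbor rule in a density-sensitive metric. These results concern other estimators, and the last two give no guarantee outside the clusters.

For invariance penalties, Wei et al.\ \cite{W} give guarantees under expansion and separation assumptions, and Najafi et al.\ \cite{N} treat a distributionally robust objective. Both use complexity bounds for the function class. Oberman \cite{O} gives a transductive bound for a graph Laplacian penalty, of order $1/n$ plus a cut term. Morris, Murray and Stinson \cite{MMS} bound the distance to the Bayes classifier for supervised binary adversarial training with nondegenerate densities.

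\subsection{Large deviation approach}

For two classes and every distribution on $\mathbb R^d$, the histogram rule has excess risk above $s$ with probability at most $2e^{-ns^2/32}$ for large $n$ \cite[Chapter 9]{DGL}. Kerkyacharian et al.\ \cite{KT} study minimax exponential bounds under entropy conditions. Hendel and Feder \cite{HF} study distribution-dependent exponents of empirical risk minimization on VC classes. We know of no earlier error exponent for \eqref{J}.

Several of our tools are classical. The lower bound is Bahadur's change of measure for consistent procedures \cite{B}. Our proof of the contraction property combines an argument of Crandall and Tartar \cite{CT} with a standard integral representation of the divergence (see \cite{SV}). Controlling generalization by a partition on which the predictor is nearly constant is the idea of Xu and Mannor \cite{XM}.

\section{Investigation of \VAT{} without the cluster assumption}

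\subsection{Exponential convergence of \VAT}

For $\gamma\ge0$, a continuous $q:\cX\to\Delta$ is a \emph{$\gamma$-minimizer} if $J(q)\le\inf J+\gamma$, where the infimum is over all continuous maps. Events that refer to some $\gamma$-minimizer are measured by outer probability. Define
\[
h=\big(\sqrt{\eta_{(1)}}-\sqrt{\eta_{(2)}}\big)^2,\qquad H(q)=\int_{\{C(\cdot\,;q)\ne C^B\}}h\,d\mu .
\]
Let $N(\epsilon,\tau)$ be the least number of Borel sets of diameter less than $\epsilon$ whose union has $\mu$-mass at least $1-\tau$. It is finite by separability.

\begin{theorem}\label{main}
Let $P$ be arbitrary, and let $\nu\ge b\mu$ for some $b>0$. For every $\zeta>0$ there are $\tau\in(0,1)$ and $\Gamma\ge2$, depending only on $P,b,\zeta$, with the following property. If $\lambda\ge1/\tau$, $\lambda\epsilon^2\le\tau$ and $\gamma\le\tau$, then for all $n,m\ge1$ and $s\in[0,1]$,
\[
\Pr\{H(q)\ge s\text{ for some $\gamma$-minimizer }q\}\le\Gamma^{N(\epsilon,\tau)}\big\{(1-s+\zeta)^n+e^{-\tau m}\big\}.
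\]
\end{theorem}

To put this in the form of \eqref{old}, let $h^\uparrow$ be the quantile function of $h(X)$. For $\delta\in(0,1)$ set
\[
I(\delta)=\int_0^\delta h^\uparrow(r)\,dr,\qquad E(\delta)=-\log(1-I(\delta)),\qquad E^c(\delta)=-\int_0^\delta\log(1-h^\uparrow(r))\,dr .
\]
If $\err(q)>\delta$, then $H(q)\ge I(\delta)$. Hence for every $c_1<E(\delta)$, taking $\zeta$ small in Theorem~\ref{main} gives
\begin{equation}\label{new}
\Pr\{\err(q)>\delta\text{ for some $\gamma$-minimizer }q\}\le c_2\big(e^{-c_1n}+e^{-\tau m}\big),
\end{equation}
with $c_2$ independent of $n$ and $m$.

The exponent $E(\delta)$ is positive exactly when $\delta>\mu(h=0)$, the mass on which the Bayes label is not unique. This covers every $\delta>\delta(a)$. Under the density assumptions of \cite{KCK} it also covers $\delta=\delta(a)$, whenever $\cX$ is connected and $\cX(a)$ contains two Bayes labels. Indeed, the continuous function $\eta_{(1)}-\eta_{(2)}$ then vanishes somewhere, so it takes values in $(0,a)$ on a nonempty open set.

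\subsection{Optimality of the exponent}

A \emph{rule} is a sequence of classifiers built from $n$ labeled and $m_n$ unlabeled points, jointly measurable in the data and the input. It may depend on $\mu$. Let the unlabeled data come from $\mu$ and the labeled data from a law $Q$. We say that the rule \emph{learns} $Q$ if the $\mu$-mass of the points where $Q$ has a unique Bayes label, and the rule misses it, tends to zero in probability.

The rule is \emph{consistent} if it learns every $Q$ with input law $\mu$. It is \emph{stably consistent} if it learns every $Q$ whose input law has a $\mu$-density bounded away from $0$ and $\infty$. Every universally consistent supervised rule is stably consistent. With labeled data from $P$, define
\[
p_n=\Pr\{\err>\delta\},\qquad p_n^c=\Pr\{\err>\delta\mid X_1,\dots,X_n,U_1,\dots,U_{m_n}\}.
\]
A \emph{\VAT{} rule} selects a $\gamma_n$-minimizer, with parameters such that
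\begin{equation}\label{tune}
\lambda_n\to\infty,\quad\lambda_n\epsilon_n^2\to0,\quad\gamma_n\to0,\quad m_n/n\to\infty,\quad N(\epsilon_n,\tau)=o(n)\ \text{ for all }\tau\in(0,1).
\end{equation}
On $\mathbb R^d$ the choice $\epsilon_n=n^{-1/(d+1)}$, $\lambda_n=1/\epsilon_n$ works for all distributions at once.

\begin{theorem}\label{exact}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Every \VAT{} rule is stably consistent and satisfies $\limsup n^{-1}\log p_n\le-E(\delta)$. For each $c<E^c(\delta)$ it satisfies $p_n^c\le e^{-cn}$ with probability tending to one.
\item[(b)] Suppose that $\mu$ is nonatomic and $\eta_{(2)}>0$ almost everywhere. Every stably consistent rule satisfies $\liminf n^{-1}\log p_n\ge-E(\delta)$. For each $c>E^c(\delta)$, every consistent rule satisfies $p_n^c\ge e^{-cn}$ with probability tending to one.
\end{enumerate}
Under the assumptions of (b), every \VAT{} rule therefore satisfies
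\[
-\tfrac1n\log p_n\to E(\delta),\qquad -\tfrac1n\log p_n^c\to E^c(\delta)\ \text{ in probability}.
\]
\end{theorem}

\subsection{Interpretation of the exponent}

Conditionally on the inputs, no consistent rule has a better exponent than \VAT, even if it knows $\mu$. Unconditionally, \VAT{} is optimal among stably consistent rules. For a rule that is only consistent, part (b) bounds the unconditional exponent by $E^c(\delta)$. Since $h\le a$ outside $\cX(a)$, we have $E^c(\delta(a))\le a^{-1}\log\frac1{1-a}\cdot E(\delta(a))$. At the tolerance of \eqref{old}, such a rule can thus gain at most a factor $1+O(a)$.

As an example, let $X$ be uniform on $(-1,1)$, with $K=2$ and $\eta_1(x)=(1+x)/2$. Then $\delta(a)=a$ and $\delta^*=a(1-a)/2$, so \eqref{old} applies for no value of $a$. Theorem~\ref{exact} gives the exact exponent for every $\delta$, with
\[
I(\delta)=\delta-\tfrac12\big(\delta\sqrt{1-\delta^2}+\arcsin\delta\big).
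\]

For two classes, $h=1-\sqrt{1-(\eta_1-\eta_2)^2}$. By Jensen's inequality, excess risk at least $s\in(0,1)$ implies $H\ge1-\sqrt{1-s^2}$. By Theorem~\ref{main}, a \VAT{} rule has such an excess risk with probability at most $(1-s^2)^{n/2}e^{o(n)}$, for every distribution. This exponent exceeds $s^2/2$, against $s^2/32$ in the classical histogram bound.

\section{Further results for \VAT}

\subsection{Improved bound under the cluster assumption}

Theorem~\ref{main} is informative only when $n$ exceeds a multiple of $N(\epsilon,\tau)$, which is large in high dimension. For clustered data this cost is paid by the unlabeled sample alone.

Let $S_1,\dots,S_M$ be Borel sets at mutual distance at least $3\epsilon$, and let $O$ be the complement of their union. Here $\nu$ is arbitrary. Assume that each $S_j$ is covered by at most $L$ Borel sets of diameter less than $\epsilon$ and $\nu$-mass at least $\rho>0$, whose intersection graph is connected. For labels $k_j$ and $\theta>0$ put
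\[
\alpha_j=P(X\in S_j,Y=k_j),\qquad\beta_j=\max_{y\ne k_j}P(X\in S_j,Y=y)+\mu(O)+9\theta .
\]

\begin{proposition}\label{cluster}
Suppose that $\beta_j<\alpha_j$ for all $j$, and that
\[
\lambda\ge\frac{144K^4L^2(1+\log K)}{\rho\theta^4},\qquad\lambda\nu(O)\le\theta^3,\qquad\gamma\le\theta^2 .
\]
Then every $\gamma$-minimizer predicts $k_j$ at every point of $S_j$, for all $j$, except with probability at most
\[
(K-1)\sum_{j=1}^M\Big\{1-\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2\Big\}^n+MLe^{-m\rho/8}+e^{-m\theta^3/(3\lambda)}.
\]
\end{proposition}

With $\nu=\mu$ no oracle is used, and the conditions on $\lambda$ require $\mu(O)$ to be small relative to $\rho/L^2$.

For a direct comparison with \eqref{old}, take $\nu=\mu(\cdot\mid\cX(a))$ as in \cite{KCK}. Suppose that the clusters of $\cX(a)$ are finitely many separated, connected, totally bounded open sets. For small $\epsilon$, balls of radius $\epsilon/3$ give the covers. Now $\nu(O)=0$, and $\delta(a)<\delta^*$ makes the proposition apply for small $\theta$ and all large $\lambda$. As $\theta\to0$, the exponent for $S_j$ tends to a limit that is at least
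\[
\frac{(a\mu(S_j)-\delta(a))^2}{2(\mu(S_j)+\delta(a))}.
\]
Hoeffding's inequality in the proof of \eqref{old} gives this expression with denominator $2$. For $M$ clusters of equal mass and small $\delta(a)$, the gain is a factor of about $M$.

\subsection{Restricted function classes}

On $\mathbb R^d$ the preceding results cover near-minimizers among softmax ReLU networks of unrestricted size, because this class has the same infimum of $J$. To see this, mix $q$ with a little of the uniform vector and use the convexity of $J$. Then approximate the logits uniformly on a compact set containing the data and their $\epsilon$-balls.

The bound \eqref{old} allows any class that contains a Bayes rule. For \eqref{J} we can allow any class that contains $\eta$, at the price of a factor of about four in the exponent.

\begin{proposition}\label{class}
Let $\mathcal F$ be any class of continuous maps $\cX\to\Delta$ that contains $\eta$. For every $\zeta>0$ there are $\tau\in(0,1)$ and $\Gamma\ge2$, depending only on $K,\zeta$, with the following property. If $\lambda\ge1/\tau$ and $\lambda\sup_uV(\eta;u)\le\tau$, then for all $s\in[0,1]$,
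\[
\Pr\Big\{H(q)\ge s\text{ for some $q\in\mathcal F$ with }J(q)\le\inf_{\mathcal F}J+\tau\Big\}\le\Gamma^{N(\epsilon,\tau)}\big\{(1-s/4+\zeta)^n+e^{-\tau m}\big\}.
\]
\end{proposition}

The condition on $V(\eta;\cdot)$ holds for small $\epsilon$ if $\cX$ is compact and $\eta$ is positive and continuous.

\subsection{The weight of the penalty}

So far $\lambda$ has been large, in line with the infinite weight behind \eqref{old}. The next result explains when this is needed.

\begin{proposition}\label{weight}
Fix any $\lambda>0$.
\begin{enumerate}
\item[(a)] Let $\mu$ be nonatomic, and replace $R_m(q)$ by $\int V(q;u)\,d\mu(u)$. For every $s>0$ and all sufficiently small $\epsilon$ and $\gamma$, there are $c_1,c_2>0$ such that, for all $n$, every $\gamma$-minimizer has $H(q)<s$ except with probability at most $c_2e^{-c_1n}$.
\item[(b)] Keep the empirical penalty $R_m$. There is a two-class distribution on a compact space, with nonatomic $\mu$ and constant $\eta_1\in(1/2,1)$, for which the following holds. For every $\epsilon>0$ and $\delta<1$, some exact minimizer has $\err(q)>\delta$ with probability tending to one as $n,m\to\infty$.
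\end{enumerate}
\end{proposition}

Thus every weight, including $\lambda=1$, gives exponential convergence when $\mu$ is known. With a finite unlabeled sample, no single weight works for all distributions. A minimizer shifts its prediction at each labeled point toward the observed label, and it can reuse the shifted values between the data points at no cost.

\section{Conclusion}

Exponential convergence of \VAT{} needs neither the cluster assumption nor knowledge of the large-margin region. With the tuning \eqref{tune}, the minimizers of its objective attain the optimal exponents $E(\delta)$ and $E^c(\delta)$. The cluster assumption has a separate benefit: it makes the required number of labels independent of the dimension. We have not determined the exact exponent for a fixed weight, and we have not analyzed the gradient iteration used in practice.

\section{Appendix}

We write $\kl(r\|s)$ for the divergence between Bernoulli laws. For $\varphi:\cX\to[0,1]$, $R_m(\varphi)$ is the penalty of the two-class map $(\varphi,1-\varphi)$. The uniform predictor has $J=\log K$, so for $\gamma\le1$ every $\gamma$-minimizer satisfies
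\begin{equation}\label{small}
R_m(q)\le(1+\log K)/\lambda .
\end{equation}
Suppose that a set $A$ has diameter less than $\epsilon$ and that $q$ has $\ell_1$-oscillation $\omega$ on $A$. The triangle inequality and Pinsker's inequality give
\begin{equation}\label{osc}
V(q;u)\ge\omega^2/8\qquad\text{for all }u\in A .
\end{equation}
We also use the Chernoff bounds for a binomial variable $S$: $\Pr(S\le t/2)\le e^{-t/8}$ if $\mathbb ES\ge t$, and $\Pr(S\ge2t)\le e^{-t/3}$ if $\mathbb ES\le t$.

\subsection{Three lemmas}

Fix a class $k$ and $\theta\in(0,1/2]$, and put $\kappa=1+2\theta$. For $p\in[0,\infty)^K$ and $c\ge0$ let $e(p,c)=\sum_{y\ne k}(p_y-c)_+$. Since $e$ is continuous and nonincreasing in $c$, the equations
\[
e(p,c_0)=\theta c_0,\qquad p_k+e(p,c_1)=\kappa c_1
\]
have unique solutions $c_0,c_1\ge0$. With $c=\max(c_0,c_1)$ define
\[
(Tp)_y=\min(p_y,c)\quad(y\ne k),\qquad(Tp)_k=p_k+e(p,c).
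\]
The map $T$ preserves the sum of the coordinates, and
\begin{equation}\label{Tk}
(Tp)_k=\min(p_k+\theta c_0,\ \kappa c_1)\le\kappa c .
\end{equation}
For $p\in\Delta$ it follows that $1\le(K+1)c$. We can therefore define, for $y\neq k$,
\[
w^k(p,y)=\frac{(p_y/c-1)_+}{\theta},\qquad z^k(p)=\sum_{y\ne k}w^k(p,y),\qquad w^k(p,k)=-\frac{z^k(p)}{\kappa}.
\]

\begin{lemma}\label{map}
The map $T$ is continuous, and the following hold for $p,p'\in\Delta$.
\begin{enumerate}
\item[(i)] $\KL(Tp\|Tp')\le\KL(p\|p')$.
\item[(ii)] $\log\big(p_y/(Tp)_y\big)\le\theta w^k(p,y)$ whenever $p_y>0$.
\item[(iii)] $0\le z^k(p)\le1$, so $|w^k|\le1$. If $p_y\ge p_k$ for some $y\ne k$, then $z^k(p)=1$.
\item[(iv)] $z^k$ and each $w^k(\cdot,y)$ are $(3K^2/\theta)$-Lipschitz in the $\ell_1$ norm.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $c_0,c_1$ are nondecreasing in each coordinate and positively homogeneous. Adding $s\ge0$ to every coordinate increases each of them by at most $s$, as one sees by substituting $c_0+s$ and $c_1+s$ in the defining equations. So $c$ is $1$-Lipschitz in the supremum norm, and $T$ is continuous.

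(i) By \eqref{Tk}, $T$ is order preserving and positively homogeneous. Thus $Tp\vee sTp'\le T(p\vee sp')$ for $s>0$, where $\vee$ is the coordinatewise maximum. Summing the coordinates and subtracting $s$ gives
\[
\sum_y\big((Tp)_y-s(Tp')_y\big)_+\le\sum_y(p_y-sp'_y)_+ .
\]
Now use the representation
\[
\KL(p\|p')=\int_0^\infty\Big\{\sum_y(p_y-sp'_y)_+-(1-s)_+\Big\}\frac{ds}s .
\]
It follows from $r\log r-r+1=\int_0^1(s-r)_+\frac{ds}s+\int_1^\infty(r-s)_+\frac{ds}s$ with $r=p_y/p'_y$. Both sides are infinite if $p'_y=0<p_y$ for some $y$.

(ii) For $y\ne k$ the ratio equals $1+\theta w^k(p,y)$. For $y=k$ it equals $1-\theta cz^k(p)/(Tp)_k$, which is at most $1-\theta z^k(p)/\kappa$ by \eqref{Tk}. Apply $\log(1+r)\le r$.

(iii) We have $\theta cz^k(p)=e(p,c)\le\theta c_0\le\theta c$, with equality if $c=c_0$. If $p_k\le p_y$ for some $y\ne k$, then $p_k\le(1+\theta)c_0$. Hence $p_k+e(p,c_0)\le\kappa c_0$, and so $c_1\le c_0$.

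(iv) Let $c,c'$ be the levels of $p,p'$. For $y\ne k$ we have $p'_y/c'\le1+\theta\le2$. Therefore
\[
\Big|\frac{p_y}c-\frac{p'_y}{c'}\Big|\le\frac{|p_y-p'_y|+2|c-c'|}c\le3(K+1)\|p-p'\|_\infty .
\]
Sum over the $K-1$ values of $y$ and divide by $\theta$.
\end{proof}

\begin{lemma}\label{local}
For every $\gamma$-minimizer $q$, every class $k$ and every continuous $\varphi:\cX\to(0,1)$,
\[
P_n\big[\varphi(X)\,w^k(q(X),Y)\big]\ge-\frac{\lambda R_m(\varphi)+\gamma}\theta .
\]
\end{lemma}

\begin{proof}
Let $q'=(1-\varphi)q+\varphi Tq$, which is continuous. By the log-sum inequality,
\begin{align*}
\KL(q'(u)\|q'(x))\le{}&\kl(\varphi(u)\|\varphi(x))+(1-\varphi(u))\KL(q(u)\|q(x))\\
&+\varphi(u)\KL(Tq(u)\|Tq(x)).
\end{align*}
Lemma~\ref{map}(i) now gives $R_m(q')\le R_m(q)+R_m(\varphi)$. Since $J(q)<\infty$, each $q_{Y_i}(X_i)$ is positive. Convexity and Lemma~\ref{map}(ii) give $-\log q'_y\le-\log q_y+\theta\varphi\,w^k(q,y)$ at each labeled pair. Insert both bounds in $J(q)\le J(q')+\gamma$.
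\end{proof}

A \emph{pattern} is a pair $(Z,\pi)$ of a Borel set $Z$ and a Borel map $\pi:\cX\setminus Z\to\Delta$.

\begin{lemma}\label{pattern}
Let $\nu\ge b\mu$, $\omega,\sigma\in(0,1)$ and $N=N(\epsilon,\sigma)$. There is a nonrandom family of at most $\Gamma^N$ patterns, each with $\mu(Z)\le2\sigma$, where $\Gamma\ge2$ depends only on $K,\omega$. There is also an event $\Omega$ of the unlabeled sample with $\Pr(\Omega^c)\le2^Ne^{-mb\sigma/8}$. On $\Omega$, every continuous $q$ with $R_m(q)\le b\sigma\omega^2/16$ has a pattern in the family such that $\|q-\pi\|_1\le2\omega$ outside $Z$.
\end{lemma}

\begin{proof}
Take $N$ disjoint cells of diameter less than $\epsilon$ and total $\mu$-mass at least $1-\sigma$. Fix a finite $\omega$-net of $\Delta$, and let $\Gamma-1$ be its size. Form patterns by putting the uncovered set in $Z$, and by either putting each cell in $Z$ or assigning it a point of the net. Keep the patterns with $\mu(Z)\le2\sigma$.

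Let $\Omega$ be the event that every union of cells with $\mu$-mass at least $\sigma$ has $\nu_m$-mass greater than $b\sigma/2$. The Chernoff and union bounds give its probability. On $\Omega$, the cells where $q$ oscillates by more than $\omega$ have total $\mu$-mass less than $\sigma$, since otherwise \eqref{osc} gives $R_m(q)>b\sigma\omega^2/16$. Put these cells in $Z$. On each other cell choose a net point within $\omega$ of one value of $q$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take any $\theta\in(0,1/4]$ with $e^{2\theta}(1+11\theta)\le1+\zeta$. Put
\[
B=\log\frac1\theta\ge1,\qquad t(x)=\min\Big\{\frac12\log\frac{\eta_{(1)}(x)}{\eta_{(2)}(x)},\,B\Big\},
\]
with $t(x)=B$ if $\eta_{(2)}(x)=0$.

\medskip\noindent[Step 1.] We show that for all $x\in\cX$ and $p\in\Delta$, with $k=C^B(x)$,
\begin{equation}\label{mgf}
\sum_y\eta_y(x)\,e^{t(x)w^k(p,y)}\le1+3\theta-z^k(p)h(x).
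\end{equation}
For $r\in[0,1]$ and real $v$ we have $e^{rv}\le1+r(e^v-1)$. So the left side of \eqref{mgf} is at most
\[
1-z^k(p)\big\{\eta_{(1)}(1-e^{-t/\kappa})-\eta_{(2)}(e^t-1)\big\}.
\]
First replace $\kappa$ by $1$ in the braces. If $t<B$, the result is exactly $h$. If $t=B$, then $\eta_{(2)}e^B\le\eta_{(1)}e^{-B}\le\theta$, and the result is at least $\eta_{(1)}+\eta_{(2)}-2\theta\ge h-2\theta$. The replacement changes the value by at most
\[
e^{-t/\kappa}-e^{-t}\le2\theta(t/\kappa)e^{-t/\kappa}\le\theta .
\]
This proves \eqref{mgf}.

\medskip\noindent[Step 2.] We apply Lemma~\ref{local} with weights close to $t$. Bounded Lipschitz functions are dense in $L^1(\mu)$. So there are Lipschitz functions $\psi_1,\dots,\psi_K$ with values in $(0,B]$, bounded away from zero, such that
\[
D=\sum_k\big|\psi_k-t\,\I(C^B=k)\big|\qquad\text{satisfies}\qquad\int(e^D-1)\,d\mu\le\theta^2 .
\]
Here we used $D\le KB$. Let $\varphi_k=\psi_k/(2B)$. Since $\kl(r\|s)\le(r-s)^2/(s(1-s))$, we have $R_m(\varphi_k)\le\Lambda\epsilon^2$, where $\Lambda$ depends only on $P,\theta$. Summing Lemma~\ref{local} over $k$ shows that every $\gamma$-minimizer satisfies
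\begin{equation}\label{key}
P_n\big[t(X)\,w^{C^B(X)}(q(X),Y)+D(X)\big]\ge-\frac{2BK(\Lambda+1)\tau}\theta\ge-\theta,
\end{equation}
provided $\tau$ is small enough.

\medskip\noindent[Step 3.] We reduce to finitely many nonrandom functions. Apply Lemma~\ref{pattern} with $\sigma=\theta^2$ and $\omega=\theta^2/(6K^2B)$. Decrease $\tau$ so that $\tau(1+\log K)\le b\sigma\omega^2/16$. In particular $\tau\le b\sigma/8\le\sigma$. By \eqref{small}, every $\gamma$-minimizer has a pattern on $\Omega$. For each pattern define
\begin{align*}
W&=\{x\notin Z:\ z^{C^B(x)}(\pi(x))\ge1-\theta\},\\
G(x,y)&=D(x)+\begin{cases}t(x)\,w^{C^B(x)}(\pi(x),y),&x\notin Z,\\ B,&x\in Z,\end{cases}\\
F&=D+B\,\I_Z+\log(1+4\theta-h\,\I_W).
\end{align*}
By \eqref{mgf},
\begin{equation}\label{cond}
\mathbb E\big[e^{G(X,Y)}\mid X\big]\le e^{F(X)}.
\end{equation}
Suppose that $(Z,\pi)$ is the pattern of a $\gamma$-minimizer $q$. Outside $Z$, replacing $q$ by $\pi$ changes each $w^k$ and $z^k$ by at most $\theta/B$, by Lemma~\ref{map}(iv). So \eqref{key} and Lemma~\ref{map}(iii) give
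\begin{equation}\label{wit}
P_nG\ge-2\theta,\qquad\{C(\cdot\,;q)\ne C^B\}\subset W\cup Z .
\end{equation}

\medskip\noindent[Step 4.] If $H(q)\ge s$, then \eqref{wit} shows that the pattern of $q$ has $\int_Wh\,d\mu\ge s-2\theta^2$. Fix any pattern with this property. Since $e^{F-D}\le2/\theta$,
\[
\int e^F\,d\mu\le1+4\theta-\int_Wh\,d\mu+\frac2\theta\,\mu(Z)+\frac2\theta\int(e^D-1)\,d\mu\le1-s+11\theta .
\]
Markov's inequality and \eqref{cond} give
\[
\Pr(P_nG\ge-2\theta)\le\big\{e^{2\theta}(1-s+11\theta)\big\}^n\le(1-s+\zeta)^n .
\]
Sum over the patterns, add $\Pr(\Omega^c)$, and use $N(\epsilon,\sigma)\le N(\epsilon,\tau)$. \qed

\subsection{Proof of Theorem \ref{exact}}

\noindent[Step 1.] We prove the unconditional claims in (a). For each $\zeta$, the hypotheses of Theorem~\ref{main} hold for large $n$ by \eqref{tune}. Its prefactor is $e^{o(n)}$, and $e^{-\tau m_n}$ decays faster than any exponential in $n$. Taking $s=I(\delta)$ and letting $\zeta\to0$ bounds $p_n$.

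Next let $Q$ have input law $\mu'$ with $b\le d\mu'/d\mu\le1/b$. Then $\mu\ge b\mu'$, and the covering number of $\mu'$ at $(\epsilon_n,\tau)$ is at most $N(\epsilon_n,b\tau)=o(n)$. Theorem~\ref{main} for $Q$, with $\zeta=s/2$, shows that the quantity $H$ defined by $Q$ tends to zero in probability. Its integrand is positive wherever $Q$ has a unique Bayes label. Hence the rule learns $Q$.

\medskip\noindent[Step 2.] We prove the conditional claim in (a). Fix a small $\theta$ and use the patterns of the preceding proof. There are $e^{o(n)}$ of them, and $\Pr(\Omega)\to1$. On $\Omega$, \eqref{cond} and \eqref{wit} give
\[
p_n^c\le\sum_{\text{patterns with }\mu(W)\ge\delta-2\theta^2}\exp\{n(2\theta+P_nF)\}.
\]
The functions $F$ are bounded in terms of $\theta$ and $K$ alone. By Hoeffding's inequality and a union bound, the maximum of $|P_nF-\int F\,d\mu|$ over all patterns tends to zero in probability. Each pattern in the sum satisfies
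\[
\int F\,d\mu\le\theta^2+2B\theta^2+\log(1+4\theta)+\int_0^{\delta-2\theta^2}\log\Big(1-\frac{h^\uparrow(r)}{1+4\theta}\Big)dr .
\]
As $\theta\downarrow0$, the right side tends to $-E^c(\delta)$ by monotone convergence. This proves (a).

\medskip\noindent[Step 3.] For (b) we construct two alternatives to $P$. Fix $\delta'\in(\delta,1)$ and $\zeta\in(0,1)$. Since $\mu$ is nonatomic, there is a set $A$ of mass $\delta'$ with $\{h<h^\uparrow(\delta')\}\subset A\subset\{h\le h^\uparrow(\delta')\}$. Since $h<1$ almost everywhere, $h^\uparrow(\delta')<1$.

For $x\in A$ let $k=C^B(x)$, let $l$ be the first other class with $\eta_l=\eta_{(2)}$, and put $g=\sqrt{\eta_k\eta_l}$. Define $v(x)$ by $v_k=g$, $v_l=(1+\zeta)g$, and $v_y=\eta_y$ for the other classes. Outside $A$ let $v=\eta$. Put $S=\sum_yv_y$. Almost everywhere on $A$, the class $l$ is the unique maximizer of $v$, we have $S\ge1-h$, and
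\[
\sum_yv_y\log\frac{v_y}{\eta_y}=\frac{\zeta g}2\log\frac{\eta_k}{\eta_l}+(1+\zeta)g\log(1+\zeta)\le2\zeta .
\]
Define
\[
Q(dx,y)=\frac{v_y(x)\,\mu(dx)}{\int S\,d\mu},\qquad Q^c(dx,y)=\frac{v_y(x)\,\mu(dx)}{S(x)}.
\]
The input density of $Q$ is bounded away from $0$ and $\infty$, and $Q^c$ has input law $\mu$. Moreover,
\[
\KL(Q\|P)\le E(\delta')+\frac{2\zeta}{1-I(\delta')},\qquad\KL(Q^c\|P)\le E^c(\delta')+\frac{2\zeta}{1-h^\uparrow(\delta')}.
\]

\medskip\noindent[Step 4.] We change the measure as in \cite{B}. Let $\mathcal A_n$ be the event that $\err>\delta$ and that the log-likelihood ratio of $Q$ to $P$ on the labeled sample is at most $n(\KL(Q\|P)+\zeta)$. Here $\err$ still refers to $P$. Under $Q$, a stably consistent rule predicts $l\ne C^B$ on all but a vanishing part of $A$. With the law of large numbers, this gives $\Pr_Q(\mathcal A_n)\to1$. Therefore
\[
p_n\ge e^{-n(\KL(Q\|P)+\zeta)}\,{\Pr}_Q(\mathcal A_n)=e^{-n(\KL(Q\|P)+\zeta)}(1-o(1)).
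\]
For a consistent rule, use $Q^c$ in place of $Q$. The inputs have the same law under $P$ and $Q^c$, so the change of measure holds conditionally on them. The conditional $Q^c$-probability of $\mathcal A_n$ tends to one in probability. Finally let $\zeta\downarrow0$ and then $\delta'\downarrow\delta$. Both $E$ and $E^c$ are finite and continuous on $(0,1)$ here, so (b) follows. \qed

\subsection{Proof of Proposition \ref{cluster}}

Note that $\theta<1/9$. Except with probability $MLe^{-m\rho/8}+e^{-m\theta^3/(3\lambda)}$, every covering set has $\nu_m$-mass at least $\rho/2$, and $\lambda\nu_m(O)\le2\theta^3$. We work on this event. Let $q$ be a $\gamma$-minimizer, fix $j$, and write $k=k_j$.

\medskip\noindent[Step 1.] By \eqref{small} and \eqref{osc}, the oscillation of $q$ on each covering set is at most $4\sqrt{(1+\log K)/(\lambda\rho)}$. Adding along a path in the intersection graph, the oscillation on $S_j$ is at most $\theta^2/(3K^2)$. By Lemma~\ref{map}(iv), each $w^k(q(\cdot),y)$ varies by at most $\theta$ on $S_j$.

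\medskip\noindent[Step 2.] Choose a continuous $\varphi:\cX\to[\theta,1/2]$ that equals $1/2$ where $d(x,S_j)\le\epsilon$ and equals $\theta$ where $d(x,S_j)\ge2\epsilon$. It is constant on every $\epsilon$-ball centered in a cluster. Hence $\lambda R_m(\varphi)\le\lambda\nu_m(O)\log(1/\theta)\le\theta^2$, and Lemma~\ref{local} gives $2P_n[\varphi\,w^k(q,Y)]\ge-4\theta$.

Suppose that $C(x_0;q)\ne k$ for some $x_0\in S_j$. Then $z^k(q(x_0))=1$. Write $f_y=P_n(X\in S_j,Y=y)$. By Step 1, the points of $S_j$ contribute at most $\max_{y\ne k}f_y-f_k/\kappa+\theta$ to $2P_n[\varphi\,w^k(q,Y)]$. The other clusters contribute at most $2\theta$, and $O$ contributes at most $P_n(X\in O)$. Since $1/\kappa\ge1-2\theta$, some $y\ne k$ satisfies
\begin{equation}\label{vote}
f_y+P_n(X\in O)-f_k\ge-9\theta .
\end{equation}

\medskip\noindent[Step 3.] Fix $y$, and let $e^t=\sqrt{\alpha_j/\beta_j}$. By Markov's inequality, \eqref{vote} has probability at most $(e^{9\theta t}r)^n$, where
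\[
r=1-\alpha_j(1-e^{-t})+(\beta_j-9\theta)(e^t-1).
\]
We have $r+9\theta(e^t-1)=1-(\sqrt{\alpha_j}-\sqrt{\beta_j})^2$, so $r\le1$. Since $e^{9\theta t}\le1+9\theta(e^t-1)$, it follows that $e^{9\theta t}r\le1-(\sqrt{\alpha_j}-\sqrt{\beta_j})^2$. Sum over $y$ and $j$. \qed

\subsection{Proof of Proposition \ref{class}}

Suppose that $l=C(x;q)$ differs from $k=C^B(x)$. In the unit vector $\sqrt{\eta(x)}$, replace the coordinates $k$ and $l$ by their average. Because $q_l\ge q_k$, this does not decrease the inner product with $\sqrt{q(x)}$. The new vector has squared norm at most $1-h(x)/2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{aff}
\int\sum_y\sqrt{q_y\eta_y}\,d\mu\le1-H(q)/4 .
\end{equation}

Since $\mathbb E\,\eta_Y(X)^{-1/2}\le\sqrt K$, we have $P_n[-\log\eta_Y]\le\log(4K)$ except with probability $2^{-n}$. On this event, any $q$ with $J(q)\le J(\eta)+\tau$ satisfies
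\[
R_m(q)\le\tau(\log(4K)+2),\qquad P_n\log(q_Y/\eta_Y)\ge-2\tau .
\]
Fix $\theta\in(0,1)$ and apply Lemma~\ref{pattern} with $b=1$, $\sigma=\theta$ and $\omega=\theta^2/2$. For small $\tau$, every such $q$ has a pattern on $\Omega$. Put $\bar q_y=\pi_y+\theta^2$ outside $Z$ and $\bar q_y=1$ on $Z$. Then $q_y\le\bar q_y$ everywhere, and $\bar q_y\le q_y+2\theta^2$ outside $Z$. By \eqref{aff}, a pattern that approximates some $q$ with $H(q)\ge s$ satisfies
\[
\mathbb E\sqrt{\bar q_Y(X)/\eta_Y(X)}\le1-s/4+4\theta\sqrt K .
\]
For each pattern with this property, Markov's inequality bounds the probability of $P_n\log(\bar q_Y/\eta_Y)\ge-2\tau$ by $\{e^\tau(1-s/4+4\theta\sqrt K)\}^n$. Choose $\theta$ and then $\tau$ small, sum over the patterns, and add $\Pr(\Omega^c)$. Doubling $\Gamma$ absorbs the term $2^{-n}$. \qed

\subsection{Proof of Proposition \ref{weight}}

Steps 1 to 3 prove (a), and Step 4 proves (b).

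\medskip\noindent[Step 1.] For $\xi\in\Delta$ and $v=(v^0,\dots,v^K)\in\Delta^{K+1}$ let
\[
\Phi(\xi,v)=-\sum_{y=1}^K\xi_y\log v^y_y+\lambda\max_y\KL(v^0\|v^y).
\]
This is convex and lower semicontinuous in $v$. Let $\Phi_k(\xi)\in[0,\log K]$ be its minimum subject to $v^0_k=\max_yv^0_y$, and let $\Phi_*=\min_k\Phi_k$. Mixing each $v^y$ with a fraction $\theta$ of the uniform vector keeps the constraint and costs at most $\theta\log K$. So $\Phi_k$ is a uniform limit of Lipschitz functions of $\xi$, and is continuous.

We claim that $\Phi_k(\xi)>\Phi_*(\xi)$ if $\xi_k<\xi_l$ for some $l$. Otherwise there is an unconstrained minimizer $v$ for which $p=v^0$ has $p_k\ge p_y$ for all $y$. Let $t=\max_y\KL(p\|v^y)$ and $g(r)=\max\{s\in[r,1]:\kl(r\|s)\le t\}$. For any $p'\in\Delta$, the largest $y$th coordinate of a vector $u\in\Delta$ with $\KL(p'\|u)\le t$ is $g(p'_y)$. Hence $p$ maximizes $\sum_y\xi_y\log g(p_y)$ over $\Delta$, and the maximum is finite. The function $g$ is strictly increasing and has positive derivative on $(0,1)$. This is clear for $t=0$, and follows by implicit differentiation for $t>0$. If $p_k>p_l$, swapping these coordinates increases the sum. If $p_k=p_l$, moving a little mass from $k$ to $l$ increases it. Both cases are contradictions.

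\medskip\noindent[Step 2.] We bound $J$ from below. Fix $\theta\in(0,1)$. Take finitely many disjoint cells of positive mass and diameter less than $\epsilon$, with total mass at least $1-\epsilon$. Let $\bar\eta$ be the average of $\eta$ on each cell. Except with probability exponentially small in $n$, we have $P_n(A\times\{y\})\ge(1-\theta)P(A\times\{y\})$ for all cells $A$ and all $y$.

Given a continuous $q$ and a point $u$ in a cell $A$, set $v^0=q(u)$. Among the points of $A$ labeled $y$, pick one with the largest $q_y$, and let $v^y$ be the value of $q$ there. If there is no such point, then $\bar\eta_y=0$ on $A$, and we set $v^y=v^0$. Since $V(q;u)\ge\max_y\KL(v^0\|v^y)$, for small $\epsilon$ we obtain
\[
J(q)\ge(1-\theta)\int_{\text{cells}}\Phi_{C(u;q)}(\bar\eta(u))\,d\mu\ge\int\Phi_{C(u;q)}(\eta(u))\,d\mu-\theta(1+\log K).
\]
The last inequality uses the continuity of the $\Phi_k$ and the fact that $\int_{\text{cells}}\|\bar\eta-\eta\|_1d\mu\to0$ as $\epsilon\to0$. This fact holds for Lipschitz $\eta$, and then for all $\eta$ by density in $L^1$.

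\medskip\noindent[Step 3.] We bound $\inf J$ from above. There is a Lipschitz map $v:\cX\to\Delta^{K+1}$, with coordinates bounded away from zero, such that $\int\Phi(\eta,v)\,d\mu\le\int\Phi_*(\eta)\,d\mu+\theta$. Indeed, compactness of $\Delta$ gives a nearly optimal Borel map with finitely many values, all with positive coordinates. Approximate it in $L^1$ by a Lipschitz map, and project on the convex hull of these values.

The $X_i$ are almost surely distinct. Take continuous $\chi_i:\cX\to[0,1]$ with $\chi_i(X_i)=1$ and with disjoint supports of total mass at most $\epsilon$. Put $q'=v^0+\sum_i\chi_i(v^{Y_i}-v^0)$. Outside the supports, $V(q';u)\le\max_y\KL(v^0(u)\|v^y(u))+O(\epsilon)$. On the supports, $V(q';u)$ is bounded. The constants depend only on $v$. Applying Hoeffding's inequality to $-\log v^Y_Y(X)$, for small $\epsilon$ we get $J(q')\le\int\Phi_*(\eta)\,d\mu+3\theta$, except with exponentially small probability.

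For $\gamma\le\theta$, every $\gamma$-minimizer then satisfies
\[
\int_{\{C(\cdot\,;q)\ne C^B\}}\ \min_{k\ne C^B}\big(\Phi_k(\eta)-\Phi_*(\eta)\big)\,d\mu\le\theta(5+\log K).
\]
By Step 1 the integrand is positive wherever $h>0$. By absolute continuity, a small enough $\theta$ forces $H(q)<s$.

\medskip\noindent[Step 4.] Let $\cX=\{0,1\}^{\mathbb N}$, with the uniform measure and $d(x,x')=2^{-\min\{i:x_i\ne x'_i\}}$. Its $\epsilon$-balls form a finite partition into clopen sets, so $J$ can be minimized separately on each ball. For positive $a_0,a_1,a_2$ and $(p,r,s)\in[0,1]^3$ let
\[
\Psi(p,r,s)=-a_1\log s-a_2\log(1-r)+\lambda a_0\max\{\kl(p\|r),\kl(p\|s)\}.
\]
For a ball $A$ take $a_0=\nu_m(A)/\mu(A)$ and $a_y=P_n(A\times\{y\})/\mu(A)$. The contribution of $A$ to $J(q)$ is at least $\mu(A)\min\Psi$. To see this, let $r$ and $s$ be the minimum and maximum of $q_1$ on $A$, and let $p$ be its value at the unlabeled point of $A$ with the least penalty.

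The data points are almost surely distinct, so this bound is attained. Given a minimizer $(p,r,s)$ of $\Psi$, let $q_1=p$ on small clopen neighborhoods of the unlabeled points, $q_1=s$ on small clopen neighborhoods of the points labeled $1$, and $q_1=r$ on the rest of $A$.

Consider $(a_0,a_1,a_2)=(1,\frac12,\frac12)$. Then $\Psi$ is convex and invariant under $(p,r,s)\mapsto(1-p,1-s,1-r)$, and its first two terms are strictly convex in $(r,s)$. So every minimizer has $s=1-r$, and $\min\Psi\ge-\log(1-r)$. Also $\Psi(\frac12,\frac12-t,\frac12+t)=\log2-2t+O(t^2)$. Hence every minimizer has $r<\frac12$.

The function $\Psi$ is jointly lower semicontinuous in its arguments and parameters, and its minimum is upper semicontinuous in the parameters. By compactness, all minimizers have $r<\frac12$ for parameters in an open neighborhood of $(1,\frac12,\frac12)$. Choose a constant $\eta_1\in(\frac12,1)$ with $(1,\eta_1,1-\eta_1)$ in this neighborhood. By the law of large numbers, the parameters of all balls lie in it with probability tending to one. The minimizer constructed above then predicts class $2$ outside a set of arbitrarily small mass, while $C^B\equiv1$. \qed

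\end{document}
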